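Claude

*Autonomous unpublished manuscript*

Research Article

# Minimax rates for learning the weights of composite quantile regression in partial functional linear models

**Abstract:** The optimal weights of weighted composite quantile regression depend on the error density at $q$ quantiles. Cao and Sun estimate them from residuals in the partial functional linear model. We determine how well any rule can do this when the loss is the relative excess asymptotic variance. We fix $q\ge2$ and assume independent errors with finite variance and an $s$-Hölder density bounded below near the quantiles. The covariance eigenvalues are of order $j^{-a}$ and the slope coefficients are $O(j^{-b})$, with $a>1$ and $b>a/2+1$. For Gaussian covariates we find the minimax rate up to constants. It has four regimes, and it is slower than the rate with observed errors exactly when $|s-1/2|<1/(a+2b-1)$. When Gaussianity is replaced by fourth-moment conditions, we find the rate up to a logarithmic factor, and for $s<1/2$ it is polynomially slower. The rule of Cao and Sun, with a nonrandom truncation level, is polynomially suboptimal for every $s<2$. Our rules use the class parameters, and one of them requires an exhaustive search.

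**Keywords:** partial functional linear regression, weighted composite quantile regression, minimax lower bound, error density, deconvolution

**MSC 2020:** 62R10, 62C20, 62G07

## 1 Introduction

The partial functional linear regression model (PFLRM) of Shin [1] explains a scalar response by a vector $Z\in\mathbb R^p$ and a curve $X\in L^2[0,1]$:

$$Y=\mu(Z,X)+\varepsilon,\qquad \mu(Z,X)=Z^{\mathrm T}\theta+\int_0^1X(t)\beta(t)\,\mathrm dt. \tag{1}$$

The error $\varepsilon$ is independent of $(Z,X)$ and has an unknown density $f$. The slope $\beta$ is usually estimated by functional principal component analysis (FPCA), whose rate optimality was proved by Hall and Horowitz [2].

Combining several quantile losses can improve on least squares (LS) for non-normal errors. Zou and Yuan [3] used equal weights. Jiang et al. [4] and Zhao and Xiao [5] studied weighted composite quantile regression (WCQR) with estimated weights. Cao and Sun [6] brought WCQR to model (1), choosing the weights through a kernel density estimate of the LS residuals. More recently, Feng et al. [7] and Tu et al. [8] learned a whole score function from residuals. These works construct particular rules. They do not say how close any rule can come to the optimal weights when an unknown function must first be removed from the response.

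The closest results concern the error distribution. Efromovich [9] showed in nonparametric regression that, under smoothness conditions, residuals are as good as the true errors for density estimation. Neumeyer and Selk [10] studied the residual distribution function in functional linear models. Wang et al. [11] proved that a rough mean function slows the estimation of a variance function. We know of no earlier result giving the exact cost of a functional regression for the error density or for the weights.

This paper makes three contributions, under the assumptions of Section 3.

(I) For Gaussian covariates, we obtain the exact minimax rate for learning the weights, including a logarithmic factor. The unknown regression has a cost only in a bounded window of smoothness around $s=1/2$.

(II) Under fourth-moment conditions of the kind used in [6], we obtain the rate up to a logarithmic factor. An explicit design with dependent scores makes the problem polynomially harder when $s<1/2$.

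(III) We show that the rule of [6], with a nonrandom truncation level, can be improved by a power of $n$ for every $s<2$.

Section 2 defines the loss and Section 3 states the results. Section 4 describes the rules that attain the upper bounds, and Section 5 concludes. The proofs are in the Appendix.

## 2 Weight selection and its regret

Fix $q\ge2$ and $\tau_k=k/(q+1)$. Let $F$ be the distribution function of $\varepsilon$, and put

$$c_k=F^{-1}(\tau_k),\qquad J=(f(c_1),\dots,f(c_q))^{\mathrm T},\qquad \Omega_{kk'}=\min(\tau_k,\tau_{k'})-\tau_k\tau_{k'}.$$

For nonzero weights $\omega\ge0$, the asymptotic covariance matrix given in [6] for the WCQR estimator of $\theta$ is a fixed matrix times

$$\sigma^2(\omega,J)=\frac{\omega^{\mathrm T}\Omega\omega}{(\omega^{\mathrm T}J)^2}.$$

Up to scale, this factor is minimized by

$$\omega(J)=\arg\max_{\omega\ge0}\{2\omega^{\mathrm T}J-\omega^{\mathrm T}\Omega\omega\}. \tag{2}$$

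A *rule* is any nonzero weight vector $\hat\omega\ge0$ computed from $n$ independent observations of (1). Its *regret* is

$$R(\hat\omega,J)=\frac{\sigma^2(\hat\omega,J)}{\sigma^2(\omega(J),J)}-1.$$

This is the relative increase in asymptotic variance when the learned weights are used on a new sample. The limit theorem of [6] motivates this loss but is not used in our proofs.

## 3 Assumptions and asymptotic results

Let $K$ be the covariance operator of $X$, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ and orthonormal eigenbasis $(e_j)$. Put $\xi_j=\langle X,e_j\rangle$ and $\gamma_j=\langle\beta,e_j\rangle$. Fix $a>1$, $b>a/2+1$, $s>0$ and a sufficiently large constant $L$.

(A1) $EX=0$, $L^{-1}j^{-a}\le\lambda_j\le Lj^{-a}$ and $E\xi_j^4\le L\lambda_j^2$.

(A2) $|\gamma_j|\le Lj^{-b}$ and $\|\theta\|\le L$.

(A3) $Z=\eta+\langle g,X\rangle$ with $\max_l\|g_l\|\le L$. The vector $\eta$ is centered and uncorrelated with $X$, $E\|\eta\|^4\le L$, and $E\eta\eta^{\mathrm T}\ge L^{-1}I$.

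(A4) $E\varepsilon=0$, $E\varepsilon^2\le L$, and $f\ge1/L$ on each interval $[c_k-1/L,c_k+1/L]$.

(A5) The derivatives of $f$ of orders $0,\dots,\lceil s\rceil-1$ are bounded by $L$ on $\mathbb R$. The last of them is Hölder with exponent $s-\lceil s\rceil+1$ and constant $L$.

Let $\mathcal P$ be the class of models satisfying A1–A5, and $\mathcal P_G$ the subclass in which $(Z,X)$ is jointly Gaussian. Define

$$\kappa=\frac{2}{a+2b-1}\in\Big(0,\frac23\Big),\qquad m=\lceil n^{1/(a+2b)}\rceil,\qquad \delta_n=n^{-1/(2+\kappa)}.$$

Then $\delta_n^2\asymp m/n\asymp m^{-2/\kappa}$ is the usual squared prediction error.

**Remark 1.** Every model in our lower bounds satisfies the model assumptions of [6], including the eigenvalue gap condition. Our upper bounds need no gaps. They do use conditions not stated in [6]: the upper bound on $\lambda_j$, the uncorrelatedness in A3, finite error variance, and A5.

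We call $r_n$ the *minimax rate* for a loss over a class if two conditions hold. First, some procedure has loss $O_p(r_n)$ uniformly over the class. Second, for some $c>0$,

$$\liminf_{n\to\infty}\ \inf_{\text{procedures}}\ \sup_{P}\ P(\text{loss}\ge cr_n)>0. \tag{3}$$

**Theorem 3.1.** *Over $\mathcal P_G$, the minimax rate for both $R(\hat\omega,J)$ and $\|\hat J-J\|^2$ is*

$$r_n=\begin{cases}n^{-s},&0<s\le(1-\kappa)/2,\\ n^{-2s/(2s+1+\kappa)},&(1-\kappa)/2<s<1/2,\\ n^{-2s/(2+\kappa)}(\log n)^{-s},&1/2\le s<(1+\kappa)/2,\\ n^{-2s/(2s+1)},&s\ge(1+\kappa)/2.\end{cases}$$

**Theorem 3.2.** *Over $\mathcal P$, for either loss:*

(i) *some procedure has loss $O_p(n^{-2s/(2s+1)}+\delta_n^{2s})$ uniformly;*

(ii) *the lower bound (3) holds with the rate $n^{-2s/(2s+1)}+(\delta_n/\log n)^{2s}$.*

**Corollary 3.3.** (i) *If the errors are observed, the minimax rate for either loss is $n^{-s}+n^{-2s/(2s+1)}$. The rate over $\mathcal P_G$ is slower than this if and only if $|s-1/2|<\kappa/2$. The rate over $\mathcal P$ is slower if and only if $s<(1+\kappa)/2$.*

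(ii) *For $s\ge(1-\kappa)/2$ and fixed $x$, $r_n$ is also the minimax rate over $\mathcal P_G$ for $(\hat f(x)-f(x))^2$.*

**Proposition 3.4.** *Let $s<2$, and let $\hat\omega$ be given by Steps 1–3 of [6, Section 4] with $m$ principal components. There are $c>0$ and models $P_n\in\mathcal P_G$ such that $P_n\{R(\hat\omega,J)\ge cn^{-2s/5}\}\to1$.*

**Remark 2.** Write $r_n=h_n^{2s}$. For large $n$,

$$h_n=\max\Big\{n^{-1/2},\ n^{-1/(2s+1)},\ \min\big(n^{-1/(2s+1+\kappa)},\ \delta_n/\sqrt{\log n}\big)\Big\}. \tag{4}$$

The first term is the uncertainty in the position of a quantile, and the second is the usual kernel bandwidth. The third is the effect of the regression, whose estimation error blurs $f$ at scale $\delta_n$. A feature of width $h$ and height $h^s$ can still be recovered in two ways. Deconvolution reaches $h\asymp\delta_n/\sqrt{\log n}$. A search over slopes succeeds when the information $nh^{2s+1}$ in the feature exceeds the entropy $h^{-\kappa}$ of the slope class. The lower bound shows that no method improves on the better of the two.

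**Remark 3.** The simulation in [6] uses a Brownian predictor, so $a=2$. With $b=5/2$, the window is $1/3<s<2/3$. At $s=1/2$ the minimax regret is $n^{-3/7}(\log n)^{-1/2}$. It is $n^{-1/2}$ with observed errors, while the rule of [6] has worst-case regret at least of order $n^{-1/5}$.

## 4 Computational issues

Each rule below produces an estimate $\hat J$, raises any entry below $1/L$ to $1/L$, and returns $\omega(\hat J)$ from (2).

**Step 1.** Split the sample into four blocks of size $\lfloor n/4\rfloor$. On block 1, compute the empirical second-moment operator $\hat K$ of $X$ and its eigenpairs $(\hat\lambda_j,\hat e_j)$, completed to a basis. Let $\mathcal S_d$ be the span of the coordinates of $Z$ and of $\langle X,\hat e_j\rangle$, $j\le d$. Let $\tilde\mu$ be the LS fit in $\mathcal S_m$ on block 1.

**Step 2.** Let $\tilde\varepsilon_i=Y_i-\tilde\mu(Z_i,X_i)$, and let $\hat c_k$ be the sample $\tau_k$-quantile of these residuals on block 2. Let $\hat\Psi$ be their empirical characteristic function on block 4. Fix a smooth even function $\chi$, supported in $[-1,1]$ and equal to one near zero, and put

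$$\hat f_{h,w}(x)=\frac1{2\pi}\int e^{-\mathrm itx}\chi(ht)e^{wt^2/2}\hat\Psi(t)\,\mathrm dt.$$

This is a kernel estimator when $w=0$ and a normal deconvolution estimator [12] when $w>0$.

**Step 3.** Apply one of the following rules.

*Rule A (for $\mathcal P$, and for $\mathcal P_G$ when $s\ge(1+\kappa)/2$).* Set $\hat J_k=\hat f_{h,0}(\hat c_k)$ with $h=n^{-1/(2s+1)}$.

*Rule B (for $\mathcal P_G$ when $1/2\le s<(1+\kappa)/2$).* Let $m'=\lceil m\log n\rceil$, and let $\mu'$ be the LS fit in $\mathcal S_{m'}$ on block 2. Let $\hat w$ be the average of $\tilde\varepsilon_i\cdot(\mu'-\tilde\mu)(Z_i,X_i)$ over block 3. Set

$$\vartheta=\frac12\Big(1-\frac{2s+1}{2+\kappa}\Big),\qquad \hat h^2=\frac{\max(|\hat w|,\delta_n^2)}{\vartheta\log n},\qquad \hat J_k=\hat f_{\hat h,\hat w}(\hat c_k).$$

*Rule C (for $\mathcal P_G$ when $s<1/2$).* Let $h=h_n$ and $\bar m=\lceil n^{\kappa/2}\rceil$. Let $\mathcal B$ consist of the functions $\nu=Z^{\mathrm T}t+\sum_{j\le\bar m}v_j\langle X,\hat e_j\rangle$ with

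$$\|t\|\le L,\qquad \sum_{j>d}v_j^2\le C_1(d+1)^{1-2b}\quad(0\le d\le\bar m),$$

where $C_1=C_1(a,b,L)$ is the constant in Lemma A.2. Take a smallest $h$-net $\mathcal M\subset\mathcal B$ for the norm $(\|t\|^2+\sum_jj^{-a}v_j^2)^{1/2}$. Let $\hat F_\nu$ be the empirical distribution function of $Y-\nu$ on block 2. Write $T_w$ for convolution with $N(0,w)$, and define

$$\|G\|_*=h^{-1}\sup_x|G(x)|+h^{-1-s}\sup_x|G(x+h)-G(x)|.$$

Choose $\hat\nu\in\mathcal M$ to minimize

$$\Delta(\nu)=\max_{\nu'\in\mathcal M}\inf_{w\ge0}\|T_w\hat F_\nu-\hat F_{\nu'}\|_*.$$

Thus all other residual laws should look like blurred versions of the selected one. With $\check c_k=\hat F_{\hat\nu}^{-1}(\tau_k)$, set

$$\hat J_k=\{\hat F_{\hat\nu}(\check c_k+h)-\hat F_{\hat\nu}(\check c_k)\}/h.$$

Rules A and B need only LS fits and one-dimensional smoothing. Rule C searches up to $\exp(Ch_n^{-\kappa})$ candidates and serves to show that the rate is attainable.

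## 5 Conclusion

Under A1–A5 we have determined how fast WCQR weights can be learned in the PFLRM, up to constants for Gaussian covariates and up to a logarithmic factor in general. Residuals are as good as the true errors when $s\ge(1+\kappa)/2$. For rougher densities the answer depends on the slope class and on the law of the scores. We leave open adaptation to $s$, the logarithmic gap in Theorem 3.2, and whether a fast algorithm can match Rule C.

# Appendix

Constants $c,C$ depend only on $a,b,s,L,p,q$. Stochastic orders are uniform over the class considered, and $n$ is large. We write $\|\cdot\|_P$ and $\langle\cdot,\cdot\rangle_P$ for the $L^2$ norm and inner product of functions of $(Z,X)$. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, $z_k=\Phi^{-1}(\tau_k)$, and $J^\circ=(\varphi(z_k))_{k\le q}$.

## A Preliminary lemmas

**Lemma A.1.** (i) *Under A4, $R(\omega(\hat J),J)\le C\|\hat J-J\|^2$ whenever $\|\hat J-J\|\le c$.*

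(ii) *For $J,J'$ in a neighbourhood of $J^\circ$ and every nonzero $\omega\ge0$,*

$$R(\omega,J)^{1/2}+R(\omega,J')^{1/2}\ge c\,|J_1/J_2-J_1'/J_2'|.$$

*Proof.* (i) Let $\mathcal Q_J$ be the objective in (2), $\omega=\omega(J)$ and $\hat\omega=\omega(\hat J)$. Maximizing over scale gives $\sigma^{-2}(\omega,J)=\mathcal Q_J(\omega)$ and $\sigma^{-2}(\hat\omega,J)\ge\mathcal Q_J(\hat\omega)$. With $d=\hat\omega-\omega$, strong concavity of $\mathcal Q_{\hat J}$ yields

$$\mathcal Q_J(\omega)-\mathcal Q_J(\hat\omega)\le2d^{\mathrm T}(\hat J-J)-d^{\mathrm T}\Omega d\le(\hat J-J)^{\mathrm T}\Omega^{-1}(\hat J-J).$$

The claim follows because $\sigma^{-2}(\omega,J)\ge4/L^2$.

(ii) With $J_0=J_{q+1}=0$, we have $(\Omega^{-1}J)_k=(q+1)(2J_k-J_{k-1}-J_{k+1})$. Since $\varphi\circ\Phi^{-1}$ is strictly concave, these entries are positive near $J^\circ$. There $\omega(J)=\Omega^{-1}J$, and $R(\omega,J)$ is the squared tangent of the angle between $\omega$ and $\omega(J)$ in the inner product defined by $\Omega$. The left side is therefore at least the angle between $\omega(J)$ and $\omega(J')$. Finally, $J_1/J_2$ is a smooth function of the direction of $\omega(J)$. □

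**Lemma A.2.** *With probability tending to one,*

$$\sum_{j>d}\langle\beta,\hat e_j\rangle^2\le C_1(d+1)^{1-2b}\quad(0\le d\le\bar m), \tag{A.1}$$

$$\langle Kv,v\rangle\le C\sum_j(j\wedge\bar m)^{-a}\langle v,\hat e_j\rangle^2\quad(v\in L^2[0,1]). \tag{A.2}$$

*Moreover, $\|\tilde\mu-\mu\|_P=O_p(\delta_n)$.*

*Proof.* A1 gives $E\|X\|^4\le C$, and hence

$$E\|(\hat K-K)e_j\|^2\le Cn^{-1}E(\xi_j^2\|X\|^2)\le C\lambda_j/n.$$

Thus $\|\hat K-K\|=O_p(n^{-1/2})=o_p(\bar m^{-a})$. Weyl's inequality gives $\hat\lambda_j\le C(j\wedge\bar m)^{-a}$, and $K\le\hat K+\bar m^{-a}I$ gives (A.2).

For $1\le d\le\bar m$, let $Q_d$ project onto the orthogonal complement of $\hat e_1,\dots,\hat e_d$. For a small constant $c_0$ and $j\le c_0d$, we have $\lambda_j\ge2\hat\lambda_{d+1}$. The identity $(\lambda_j-\hat K)Q_de_j=Q_d(K-\hat K)e_j$ then gives

$$\|Q_d\beta\|\le\Big(\sum_{j>c_0d}\gamma_j^2\Big)^{1/2}+2\sum_{j\ge1}\frac{|\gamma_j|}{\lambda_j}\|(\hat K-K)e_j\|.$$

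The first term is at most $Cd^{1/2-b}$. The second does not depend on $d$, and its mean is at most $Cn^{-1/2}\sum_jj^{a/2-b}=o(\bar m^{1/2-b})$. This proves (A.1), the case $d=0$ being immediate.

Put $\mu_d=Z^{\mathrm T}\theta+\langle X,\beta-Q_d\beta\rangle\in\mathcal S_d$. By (A.1) and (A.2),

$$\|\mu-\mu_d\|_P\le Cd^{-1/\kappa}\qquad(1\le d\le\bar m). \tag{A.3}$$

The bound on $\hat\lambda_{d+1}$ gives the same inequality in the empirical norm of block 1. The projection of the errors onto $\mathcal S_m$ has expected squared empirical norm $O(m/n)$. Hence $\tilde\mu-\mu_m$ has empirical norm $O_p(\delta_n)$.

It remains to compare the norms on $\mathcal S_m$. For $\nu=Z^{\mathrm T}t+\langle X,v\rangle\in\mathcal S_m$, A3 gives

$$\|\nu\|_P^2\ge c(\|t\|^2+\langle Kv,v\rangle)\ge cm^{-a}(\|t\|^2+\|v\|^2),$$

where we used $\langle Kv,v\rangle\ge(\lambda_m-2\|\hat K-K\|)\|v\|^2$. The joint covariance operator of $(Z,X)$ is estimated with error $O_p(n^{-1/2})=o_p(m^{-a})$. So the two norms are equivalent on $\mathcal S_m$ with probability tending to one. □

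The next lemma is a form of the strong converse inequality for the heat semigroup [13].

**Lemma A.3.** *If $0\le w\le w'$ and $G$ is bounded and measurable, then $\|G-T_wG\|_*\le C\|G-T_{w'}G\|_*$.*

*Proof.* Since $\|\cdot\|_*$ is translation invariant, it suffices to show that the quotient of the two Fourier multipliers is the transform of a measure with total variation at most $C$. After rescaling, with $y=w/w'\in[0,1]$, the quotient is

$$\frac{1-e^{-yt^2}}{1-e^{-t^2}}=1-e^{-yt^2}+\frac{t^2}{e^{t^2}-1}\int_0^ye^{-xt^2}\,\mathrm dx.$$

Here $t^2/(e^{t^2}-1)$ is a Schwartz function. The functions $1-e^{-yt^2}$ and $\int_0^ye^{-xt^2}\mathrm dx$ are transforms of measures of total variation at most 2 and 1. □

## B Proof of the upper bounds in Theorems 3.1 and 3.2

By Lemma A.1(i), it suffices to bound $\hat J-J$. For a fixed linear function $\nu$, the residual $Y-\nu$ is $\varepsilon$ plus an independent centered variable of variance $r^2=\|\nu-\mu\|_P^2$. Its density $f_\nu$ satisfies A5. Writing $F_\nu$ for its distribution function, Taylor's formula gives

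$$\|f_\nu-f\|_\infty\le Cr^{s\wedge2},\qquad\|F_\nu-F\|_\infty\le Cr^{(1+s)\wedge2}. \tag{B.1}$$

By A4, a distribution function within a small uniform distance $d$ of $F$ has its $\tau_k$-quantile within $Cd$ of $c_k$. Lemma A.2 and the Dvoretzky–Kiefer–Wolfowitz inequality therefore give

$$|\hat c_k-c_k|=O_p\big(n^{-1/2}+\delta_n^{(1+s)\wedge2}\big). \tag{B.2}$$

**Rule A.** The kernel with Fourier transform $\chi$ is a Schwartz function whose moments of positive order vanish. Given blocks 1 and 2, $\hat J_k$ estimates $f_{\tilde\mu}(\hat c_k)$ with bias $O(h^s)$ and variance $O(1/(nh))$. Also $|f(\hat c_k)-f(c_k)|\le L|\hat c_k-c_k|^{s\wedge1}$. Using (B.1), (B.2) and $\delta_n^2\le n^{-1/2}\le\delta_n$, we obtain

$$|\hat J_k-J_k|=O_p\big(n^{-s/(2s+1)}+\delta_n^s\big).$$

This proves Theorem 3.2(i) and the upper bound in the last regime of Theorem 3.1.

**Rule B.** Condition on block 1. Let $r=\|\tilde\mu-\mu\|_P$, and let $\mu^\circ$ be the $L^2(P)$ projection of $\mu$ onto $\mathcal S_{m'}$. Since $m'\le\bar m$, (A.3) gives $\|\mu-\mu^\circ\|_P^2\le C(m')^{-2/\kappa}$.

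By Gaussianity, $Y-\mu^\circ$ is independent of the regressors in $\mathcal S_{m'}$. It is centered and has bounded variance. The formula for the mean of an inverse Wishart matrix shows that, in orthonormal coordinates, $\mu'-\mu^\circ$ has mean zero and covariance at most $CI/n$. Hence

$$\|\mu'-\mu^\circ\|_P=O_p(\sqrt{m'/n}),\qquad\langle\mu^\circ-\tilde\mu,\mu'-\mu^\circ\rangle_P=O_p(\delta_n/\sqrt n).$$

Given blocks 1 and 2, the mean of $\hat w$ is

$$\langle\mu-\tilde\mu,\mu'-\tilde\mu\rangle_P=r^2-\|\mu-\mu^\circ\|_P^2+\langle\mu^\circ-\tilde\mu,\mu'-\mu^\circ\rangle_P,$$

and its variance is at most $C(1+r^2)\|\mu'-\tilde\mu\|_P^2/n$. Consequently,

$$\hat w-r^2=O_p\big((m')^{-2/\kappa}+\sqrt{m'}/n\big)=o_p(\delta_n^2/\log n).$$

It follows that $h_n\le\hat h=O_p(h_n)$ and $y:=(\hat w-r^2)/\hat h^2=o_p(1)$.

Now condition on blocks 1–3. The residual density is $T_{r^2}f$. So the mean of $\hat f_{\hat h,\hat w}$ is $f$ smoothed at bandwidth $\hat h$ by the kernel with transform $\chi(t)e^{yt^2/2}$. For $|y|\le1$ these kernels integrate to one and have uniformly bounded absolute $s$th moments. As $s<1$, the bias is at most $C\hat h^s$.

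By Plancherel's identity, the variance is at most

$$\frac{C\exp(|\hat w|/\hat h^2)}{n\hat h}\le\frac{Cn^{\vartheta}}{n\hat h}\le C\hat h^{2s},$$

because $n\delta_n^{2s+1}=n^{2\vartheta}$. Finally, (B.2) is $o_p(h_n)$. Thus $|\hat J_k-J_k|=O_p(h_n^s)$.

**Rule C.** Here $h\ge n^{-1/2}$ and $nh^{2s+1+\kappa}\ge1$. Condition on block 1 and on (A.1)–(A.2).

*Entropy.* In the norm defining $\mathcal M$, the coordinates $2^l\le j<2^{l+1}$ of $\mathcal B$ lie in a ball of radius $C2^{-l/\kappa}$. Given $\rho\in(0,1]$, choose $2^{l_0}\asymp\rho^{-\kappa}$. Discard the blocks with $l>l_0$, and cover block $l\le l_0$ at radius $c\rho2^{l-l_0}$. Together with a net for $t$, this gives a $\rho$-net of log-cardinality at most

$$C\log(2/\rho)+C\sum_{l\le l_0}2^l(1+l_0-l)\le C\rho^{-\kappa}.$$

By (A.2), $\|\cdot\|_P$ is at most a constant times this norm. Since $\mu_{\bar m}\in\mathcal B$, (A.3) shows that $\min_{\nu\in\mathcal M}\|\nu-\mu\|_P\le Ch$.

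*Uniform deviation.* We claim that

$$V:=\max_{\nu\in\mathcal M}\|\hat F_\nu-F_\nu\|_*=O_p(1). \tag{B.3}$$

We use the following consequence of Bernstein's inequality [14, Lemma 19.33]. For at most $e^\ell$ functions, $\ell\ge1$, bounded by one and with second moments at most $v$, the expected maximal deviation of the sample means is at most $C(\sqrt{v\ell/n}+\ell/n)$.

By monotonicity, we may restrict the arguments of $\hat F_\nu$ to the quantiles $F_\nu^{-1}(i/n)$, at a cost $O(1/n)=O(h^{1+s})$. This leaves $\exp(Ch^{-\kappa})$ events. An interval of length $h$ has probability at most $Lh$. The expected maximal deviation of the increments is therefore at most

$$C\big(\sqrt{h^{1-\kappa}/n}+h^{-\kappa}/n\big)\le Ch^{1+s}.$$

Next, the events $\{Y-\nu\le x\}$ and $\{Y-\nu'\le x\}$ differ with probability at most $L\|\nu-\nu'\|_P$. Using a $\rho$-net and a grid of quantiles, all such events can be approximated to within probability $C\rho$ by $\exp(C\rho^{-\kappa})$ events. Chain through $\rho=1,1/2,\dots$ down to order $h$, and then to the finite class above. Since $\kappa<1$,

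$$E\max_{\nu\in\mathcal M}\|\hat F_\nu-F_\nu\|_\infty\le C\sum_\rho\big(\sqrt{\rho^{1-\kappa}/n}+\rho^{-\kappa}/n\big)\le Ch.$$

This proves (B.3).

*Selection.* By Gaussianity, $F_\nu=T_{w(\nu)}F$ with $w(\nu)=\|\nu-\mu\|_P^2$. Let $\nu^*$ minimize $w(\nu)$ over $\mathcal M$. Then $F_{\nu'}=T_{w(\nu')-w(\nu^*)}F_{\nu^*}$ for every $\nu'\in\mathcal M$. Each $T_w$ is a contraction for $\|\cdot\|_*$, so $\Delta(\hat\nu)\le\Delta(\nu^*)\le2V$. Hence, for some $w\ge0$,

$$\|T_{w+w(\hat\nu)}F-F_{\nu^*}\|_*\le4V+1.$$

Since $w(\nu^*)\le Ch^2$, (B.1) gives $\|F_{\nu^*}-F\|_*\le C$. Lemma A.3 now yields $\|T_{w(\hat\nu)}F-F\|_*\le C(V+1)$, so $\|\hat F_{\hat\nu}-F\|_*=O_p(1)$.

The first part of this norm gives $\check c_k-c_k=O_p(h)$. The second gives

$$\hat J_k=h^{-1}\{F(\check c_k+h)-F(\check c_k)\}+O_p(h^s)=J_k+O_p(h^s).\qquad\square$$

## C Proof of the lower bound in Theorem 3.1

We construct pairs $P^0,P^1$ of mixtures of sample laws. Each mixture has a single error density, and the two values of $J_1/J_2$ differ by at least $ch^s$. Let $\mathcal L=\mathrm dP^1/\mathrm dP^0$. It suffices to find an event $\mathcal E$ with

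$$P^1(\mathcal E)\to1,\qquad E^0(\mathcal L^2\mathbf 1_{\mathcal E})\le C. \tag{C.1}$$

Indeed, every event $B$ then satisfies $P^1(B)\le\{CP^0(B)\}^{1/2}+o(1)$, so the two error probabilities of any test have a sum bounded away from zero. With Lemma A.1(ii), this gives (3) at rate $h^{2s}$ for both losses.

Take $X$ Gaussian with $\lambda_j=j^{-a}$, $Z$ standard normal and independent of $X$, and $\theta=0$. Call a quantity *negligible* if it is $O(n^{-A})$ for every $A$. The scale $h$ will always lie between two negative powers of $n$.

### C.1 The perturbed densities

Fix a real Schwartz function $\psi$ with $\psi(0)=1$ whose Fourier transform is supported in $1\le|t|\le2$. As $\int\psi=0$, it has a zero $x_0$. For $\varsigma\in[1/2,2]$, define

$$u(x)=h^s\psi\Big(\frac{x-z_1}h\Big),\qquad f^\varsigma(x)\propto\varsigma^{-1}\varphi(x/\varsigma)\{1+u(x)\}.$$

By Parseval's identity, the normalizing constant differs negligibly from one and the mean is negligible. Centering $f^\varsigma$ leaves $J$ unchanged and changes the sample law negligibly in total variation, so we compute with the uncentered version. The centered densities satisfy A4 and A5 for large $L$.

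Since $\|u\|_1=O(h^{1+s})$, the quantiles of $f^\varsigma$ are $\varsigma z_k+O(h^{1+s})$. Therefore

$$J_k(f^\varsigma)=\varsigma^{-1}\varphi(z_k)\Big\{1+h^s\psi\Big(\frac{\varsigma z_k-z_1}h\Big)+o(h^s)\Big\}. \tag{C.2}$$

Two terms of (4) now follow from two-point arguments with $\beta=0$.

- Let $h=n^{-1/(2s+1)}$, and compare $\varphi$ with $f^1$. The chi-squared divergence is $O(h^{2s+1})=O(1/n)$.
- Let $h=n^{-1/2}$, and compare $f^1$ with $f^\varsigma$, where $\varsigma=1+x_0h/z_1$. The factor $1+u$ cancels in the likelihood ratio, so the divergence is $O(h^2)=O(1/n)$.

In both cases (C.1) holds with $\mathcal E$ the whole space, and (C.2) gives the separation.

### C.2 Hiding the perturbation behind the slope

It remains to treat

$$h=c_*\min\big(n^{-1/(2s+1+\kappa)},\ \delta_n/\sqrt{\log n}\big)$$

for a small constant $c_*$. Hiding an oscillation along a random Gaussian direction is an idea from [15,16]. Here the random slope is large enough to be detected, so we must compare the two mixtures directly. The following lemma allows this. It is related to the local limit arguments for product measures restricted to spheres in [17].

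**Lemma C.1.** *Let $n\ge4$, and let $O$ be uniformly distributed over the $n\times2$ matrices with $O^{\mathrm T}O=nI$, with rows $O_i$. Let $\Lambda:\mathbb R^2\to[1/2,2]$ be continuous and $G\sim N(0,I_2)$. Then, with an absolute constant $C$,*

$$E\prod_{i=1}^n\Lambda(O_i)\le C\{E\Lambda(G)\}^n.$$

*Proof.* Put $\bar\Lambda=\Lambda/E\Lambda(G)\in[1/4,4]$. For independent copies $G_i$ of $G$ and $l\ge3$, the matrix $\sum_{i\le l}G_iG_i^{\mathrm T}$ has the Wishart density

$$W_l(S)=\frac{(\det S)^{(l-3)/2}e^{-\operatorname{tr}S/2}}{4\pi(l-2)!},\qquad S>0.$$

Stirling's formula gives $\sup W_l\le Cl^{-3/2}$ and $W_n(nI)\ge cn^{-3/2}$.

Let $\Xi(S)$ be the continuous version of $E\{\prod_i\bar\Lambda(G_i)\mid\sum_iG_iG_i^{\mathrm T}=S\}$. We must bound $\Xi(nI)$. The function $\Xi W_n$ is the density of $\sum_iG_iG_i^{\mathrm T}$ when the law of each $G_i$ is tilted by $\bar\Lambda$.

Removing the tilt from the first three vectors costs a factor at most $4^3$. Each remaining tilted law is a mixture that gives weight $1/4$ to $N(0,I_2)$. Conditionally on the mixture labels, the sum thus contains an independent Wishart summand with $3+B$ degrees of freedom, where $B\sim\mathrm{Bin}(n-3,1/4)$. Hence

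$$\Xi W_n\le C\,E(3+B)^{-3/2}\le Cn^{-3/2}$$

almost everywhere, and by continuity at $nI$. Dividing by $W_n(nI)$ proves the lemma. □

*The prior.* Let $\alpha=a+2b$, $M=\lceil(32n)^{1/\alpha}\rceil$ and $N=\lfloor n^{2/5}\rfloor$. Take $\gamma_j=\pm j^{-b}$ with independent fair signs for $M<j\le N$, and $\gamma_j=0$ otherwise. The relevant data are $\mathbf Y=Uv+\boldsymbol\varepsilon$ and the $n\times(N-M)$ standard normal matrix $U$, where $v_j=\pm j^{-\alpha/2}$. Note that $\|v\|^2\le M^{1-\alpha}$.

Let $P^0$ and $P^1$ be the mixtures with error densities $\varphi$ and $f^1$. Let $\Pi$ be the posterior of $v$ under $P^0$. Up to a nonrandom factor $1+o(1)$,

$$\mathcal L=\int\prod_{i=1}^n\{1+u((\mathbf Y-Uv)_i)\}\,\Pi(\mathrm dv).$$

Let $\Gamma$ be the Gram matrix of the columns of $(\mathbf Y,U)$, and let $\mathcal E=\{\Gamma\ge nI/4\}$. Under $P^1$ and given $v$, the mean of $\Gamma/n$ is $I+o(1)$ in operator norm, and its expected squared Frobenius deviation is $O(N^2/n)$. Hence $P^1(\mathcal E)\to1$.

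*Averaging over rotations.* Both $\Pi$ and $\mathcal E$ depend on the data only through $\Gamma$. Under $P^0$, the law of $(\mathbf Y,U)$ is invariant under left multiplication by orthogonal matrices. Write $\mathcal L^2$ as a double integral over $(v,v')$, and average over such a rotation first.

Let $nS$ be the Gram matrix of $\mathbf Y-Uv$ and $\mathbf Y-Uv'$, and let $(A,A')\sim N(0,S)$. On $\mathcal E$ we have $S_{11},S_{22}\ge1/4$. Since $\|v\|\le1$,

$$\operatorname{Var}(A'\mid A)\ge\tfrac14\min_y\{(1-y)^2+\|v'-yv\|^2\}\ge\tfrac18\|v-v'\|^2.$$

Apply Lemma C.1 after the linear change of variables $S^{1/2}$. It bounds the rotation average of the product by

$$C\,[E\{1+u(A)\}\{1+u(A')\}]^n.$$

The case $v=v'$ follows by continuity.

The transform $\hat u$ is supported in $|t|\ge1/h$, with $\|\hat u\|_\infty\le Ch^{s+1}$ and $\|\hat u\|_1\le Ch^s$. Thus $Eu(A)$ and $Eu(A')$ are negligible. Also

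$$\operatorname{Var}(tA+t'A')=S_{11}(t+t'S_{12}/S_{11})^2+t'^2\operatorname{Var}(A'\mid A).$$

Fourier inversion, integrating first in $t$, gives $|Eu(A)u(A')|\le Ch^{2s+1}e^{-\|v-v'\|^2/(16h^2)}$. We conclude that

$$E^0(\mathcal L^2\mathbf 1_{\mathcal E})\le C\,E\exp\big\{\Theta e^{-\|v-v'\|^2/(16h^2)}\big\},\qquad\Theta=Cnh^{2s+1}\le Cc_*h^{-\kappa}. \tag{C.3}$$

Here $v$ and $v'$ are conditionally independent posterior draws under $P^0$.

*The posterior is spread out.* Put $d_l=2^{-\alpha}l^{1-\alpha}=2^{-\alpha}l^{-2/\kappa}$. We claim that

$$P(\|v-v'\|^2\le d_l)\le e^{-l/32}\qquad(M\le l\le N/2). \tag{C.4}$$

By Bayes' rule, we may regard $v$ as the true parameter and $v'$ as a randomized function of the data. Consider instead the law under which $v$ has the prior, the data are generated independently with zero slope, and $v'$ is the same randomized function of the data.

The event in (C.4) forces at most $l/4$ sign differences among the indices $l<j\le2l$. Under the new law it therefore has probability at most $e^{-l/8}$, by Hoeffding's inequality. The likelihood ratio of the original law to the new one has second moment

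$$Ee^{\|Uv\|^2}=(1-2\|v\|^2)^{-n/2}\le e^{2nM^{1-\alpha}}\le e^{M/16}.$$

The Cauchy–Schwarz inequality gives the bound $e^{M/32-l/16}$, which proves (C.4).

*Summation.* Let $l_1=\lceil h^{-\kappa}\rceil$. For large $n$ we have $M\le l_1\le N/2$, because $h=o(\delta_n)$ and $\kappa/(1+\kappa)<2/5$. For small $c_*$, the exponent in (C.3) satisfies three bounds.

- If $\|v-v'\|^2>d_M$, it is at most $\Theta/n=o(1)$, because $d_M\asymp\delta_n^2$ and $h^2\le c_*^2\delta_n^2/\log n$.
- If $d_{l+1}<\|v-v'\|^2\le d_l$ with $M\le l<l_1$, the inequality $e^{-x}\le x^{-\kappa/2}$ bounds it by $C\Theta h^\kappa(l+1)\le l/64$.
- If $\|v-v'\|^2\le d_{l_1}$, it is at most $\Theta\le l_1/64$.

By (C.4), the expectation in (C.3) is at most $2+\sum_{l\ge M}e^{-l/64}$. This proves (C.1). With (C.2) and (4), the proof of Theorem 3.1 is complete. □

## D Proof of Theorem 3.2(ii)

The term $n^{-2s/(2s+1)}$ comes from Section C.1. For the other term we combine a periodic perturbation with moment matching, a device also used in [11].

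*The design.* Let $M$ now be a power of two with $m\le M<2m$, and let $H$ be an $M\times M$ Hadamard matrix. Let $D$ be uniform on $\{1,\dots,M\}$ and $\zeta$ an independent fair sign. With $\lambda_j=j^{-a}$, set

$$\xi_{M+j}=\lambda_{M+j}^{1/2}\,\zeta H_{Dj},\qquad1\le j\le M.$$

Let the other scores and $Z$ be independent and normal as before, and let $\theta=0$. The scores are uncorrelated, and A1 and A3 hold. For $w\in\mathbb R^M$, put $\lambda_{M+j}^{1/2}\gamma_{M+j}=(H^{\mathrm T}w)_j/M$ and set the other coefficients to zero. Then $Y=\zeta w_D+\varepsilon$.

*The densities.* Choose $h$ between $c_*\delta_n/(2\log n)$ and $c_*\delta_n/\log n$ such that $(z_2-z_1)/h$ is an odd integer. Let

$$f^\pm(x)\propto\varphi(x)\{1\pm h^s\cos(\pi(x-z_1)/h)\}.$$

Normalization and centering again have negligible effects, and A4 and A5 hold after centering. Integration by parts shows that the quantiles are $z_k+O(h^{1+s})$. Hence

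$$J_1(f^\pm)/J_2(f^\pm)=(J_1^\circ/J_2^\circ)\{1\pm2h^s+o(h^s)\}.$$

*The priors.* Let $k_n=2\lceil\log n\rceil$ and $B\sim\mathrm{Bin}(k_n,1/2)-k_n/2$. Let $\pi^+$ and $\pi^-$ be the laws of $hB$ given that $B$ is even and odd, respectively. Their difference is a multiple of a $k_n$th finite difference, so their moments of order below $k_n$ agree. Pair the density $f^\pm$ with independent coordinates $w_d\sim\pi^\pm$.

Given the parity, each half of the $k_n$ trials still consists of independent fair trials. The Cauchy–Schwarz inequality gives $E(e^{tB}\mid\text{parity})\le e^{k_nt^2/4}$. Hence, for small $c_*$,

$$P\Big\{\max_j\frac{|(H^{\mathrm T}w)_j|}M>(2M)^{-\alpha/2}\Big\}\le2M\exp\Big\{-\frac{M(2M)^{-\alpha}}{k_nh^2}\Big\}\to0.$$

So A2 holds with prior probability tending to one. Conditioning on it changes the mixtures by $o(1)$ in total variation.

*The comparison.* Condition on the covariates. With probability tending to one, every cell $\{i:D_i=d\}$ has $n_d\le2n/M$ observations. Then $n_dw^2\le1$ on the supports of $\pi^\pm$, if $c_*$ is small.

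For $w\in2h\mathbb Z$,

$$f^+(y-w)=f^+(y)e^{wy-w^2/2}.$$

For $w\in h+2h\mathbb Z$, the density $f^-(y-w)$ equals the same right side, up to a constant factor negligibly different from one. Both lattices are invariant under a change of sign. Moreover, $\int f^+(y)e^{ty}\mathrm dy=e^{t^2/2}$ up to a negligible relative error, uniformly in real $t$.

Consider the densities of the two mixtures in cell $d$ with respect to $(f^+)^{\otimes n_d}$. Up to a negligible term, their squared $L^2$ distance is

$$\iint e^{n_dww'}(\pi^+-\pi^-)(\mathrm dw)\,(\pi^+-\pi^-)(\mathrm dw')\le4\sum_{j\ge k_n}\frac1{j!},$$

which is itself negligible. The cells are independent and there are $M\le n$ of them. Hence the total variation distance between the two mixtures tends to zero, and Lemma A.1(ii) completes the proof. □

## E Proofs of Corollary 3.3 and Proposition 3.4

*Corollary 3.3.* With observed errors, Rule A applied with $\tilde\mu=\mu$ has squared error $O_p(n^{-2s/(2s+1)}+n^{-s})$. The two lower bounds in Section C.1 use $\mu=0$, so they still apply. Comparing exponents gives the rest of (i).

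For (ii), evaluate each density estimator at $x$ in place of an estimated quantile. For the lower bound, center $u$ at $x$ in place of $z_1$. The first comparison in Section C.1 and the comparison in Section C.2 are unchanged, and they separate the values of $f(x)$ by $ch^s$. These two comparisons give the maximum in (4) when $s\ge(1-\kappa)/2$. □

*Proposition 3.4.* Use the Gaussian design of Section C with $\mu=0$, and take $h=c_*n^{-1/5}$. Under normal errors, the law of the data is invariant under rotations of the $n$ observations. Such rotations preserve the empirical second-moment operator of $X$ and rotate the LS residual vector. The direction of that vector is therefore uniform on the sphere.

The density and quantile estimates in [6] are scale equivariant. Hence the direction of the resulting $\hat J$ has the same law as if it were computed from $n$ independent standard normal variables.

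For such a sample, the bandwidth of [6] lies in $[n^{-1/5}/2,n^{-1/5}]$ outside an event of probability $Ce^{-cn}$. The kernel bias is $O(n^{-2/5})=o(h^s)$. Apply the Dvoretzky–Kiefer–Wolfowitz inequality to the quantiles, and Bernstein's inequality on a polynomial grid of bandwidths and locations. For each fixed $\epsilon_0>0$, this gives

$$P(\|\hat J-J^\circ\|>\epsilon_0h^s)\le n^C\exp(-c'n^{4/5}h^{2s}),$$

where $c'>0$ depends on $\epsilon_0$ but not on $c_*$.

The likelihood ratio of the sample with error density $f^1$ to the normal sample has second moment at most $\exp(Cnh^{2s+1})=\exp(Cc_*n^{4/5}h^{2s})$. Take $c_*$ small and apply the Cauchy–Schwarz inequality. Under $f^1$, with probability tending to one, $\hat J$ is then proportional to a vector $J'$ within $\epsilon_0h^s$ of $J^\circ$. The rule has zero regret at $J'$. For small $\epsilon_0$, Lemma A.1(ii) and (C.2) give $R(\hat\omega,J(f^1))\ge ch^{2s}$. □
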